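# Generalized Linear Bandits with Finitely Many Arms: The Minimax Regret and the Optimality of GLOC

Claude

*Autonomous unpublished manuscript*

## Abstract

The GLOC algorithm of Jun, Bhargava, Nowak and Willett has regret $\tilde O(d\sqrt T/\kappa)$ for every known link whose slope lies between $\kappa$ and $1$. This bound ignores the number $N$ of arms, although for linear and logistic links the regret with finitely many i.i.d. arms scales with $\sqrt{dT}$. We determine how far the bound can be improved. For $\kappa\le 1/2$, $T\ge (d/\kappa)^2$ and $\log T=d^{o(1)}$, the minimax regret is

$$\sqrt{dT}\cdot\min\Big\{\sqrt N,\ \frac{N^{1/4}}{\sqrt\kappa},\ \frac{\sqrt d}{\kappa}\Big\}$$

up to a factor $d^{o(1)}$. First, we prove the lower bound with binary rewards and arm sets drawn i.i.d. from a known distribution. It shows that GLOC is optimal in $d$, $\kappa$ and $T$ simultaneously as soon as $N\ge(d/\kappa)^2$. Second, we give an algorithm that attains the middle term even for adaptive arm sets, improving the known upper bounds when $\kappa^{-2}\ll N\ll(d/\kappa)^2$. Thus i.i.d. arm sets are as hard as adaptive ones, in contrast to the linear case.

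## 1 Introduction

This paper asks how much a generalized linear bandit (GLB) algorithm can gain from having only $N$ arms to choose from. At each of $T$ time steps the learner is shown $N$ vectors in $\mathbb R^d$. It pulls one of them, $x_t$, and collects a reward with mean $\mu(x_t^\top\theta^*)$. The link $\mu$ is known and the parameter $\theta^*$ is not.

Filippi et al. [9] introduced the model. Jun et al. [13] solved it with time and space per step that do not grow with $t$. Their algorithm, GLOC, asks only that the slope of the link lie in an interval, which we normalize to $[\kappa,1]$. Its regret is $\tilde O(d\sqrt T/\kappa)$ for every $N$.

Other results suggest that both $d$ and $1/\kappa$ are too large. For the linear link and finite arm sets fixed in advance, the regret is $\tilde O(\sqrt{dT})$ [2, 5]. Li et al. [17] give $\tilde O(\sqrt{dT}/\kappa)$ for GLBs with i.i.d. arm sets, and Jun et al. note that this scales better with $d$ than their own bound. For the logistic link the leading term is $\tilde O(\sqrt{dT})$ [4, 14]. Self-concordance removes $1/\kappa$ from the leading term for general arm sets [8], even with online computation [20].

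All of these improvements control the second derivative of the link. Without such control, the best alternative to GLOC that we know is the $\tilde O(\sqrt{NdT})$ bound of SquareCB [10]. The lower bounds inherited from the linear link are much smaller. For polynomial $N$ the strongest is the recent $\min\{N,d\}^{1/4}\sqrt{dT}$ bound of Jin [12]. It stops at $d^{3/4}\sqrt T$, does not involve $\kappa$, and needs arm sets that react to past rewards.

*We show that, for the links GLOC was designed for, neither factor can be reduced once $N\ge(d/\kappa)^2$, and we find the best possible regret for every smaller $N$.*

| Number of arms | Earlier upper bound | Minimax rate | Attained by |
|---|---|---|---|
| $N\le\kappa^{-2}$ | $\sqrt{NdT}$ | $\sqrt{NdT}$ | SquareCB [10] |
| $\kappa^{-2}\le N\le(d/\kappa)^2$ | $\min\{\sqrt{NdT},\,d\sqrt T/\kappa\}$ | $N^{1/4}\sqrt{dT/\kappa}$ | Algorithm 1 |
| $N\ge(d/\kappa)^2$ | $d\sqrt T/\kappa$ | $d\sqrt T/\kappa$ | GLOC [13] |

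*Table 1: Regret up to $d^{o(1)}$ factors. The rates are the same for i.i.d. and adaptive arm sets.*

Our main contribution is the lower bound, presented in Section 3. In a linear model, one good arm slightly shifts the mean of every other arm, and these shifts reveal which arm it is. We build a link with small periodic ripples that cancel all of the shifts exactly. Even with slopes in $[1/2,1]$ and only $d^2$ i.i.d. arms, the regret is then $d^{1-o(1)}\sqrt T$.

For the intermediate range of $N$, we combine the online Newton step behind GLOC with the repair technique of Jin [12]. We present this algorithm and the resulting minimax rate in Section 4.

## 2 Preliminaries

Let $[N]=\{1,\dots,N\}$ and $\|x\|_V=\sqrt{x^\top Vx}$, and let $\mathcal B_d$ be the Euclidean unit ball. A *sign* is a random variable with values in $\{-1,1\}$.

**Generalized Linear Bandits.** At time $t$ the learner sees an arm set $\mathcal X_t=\{x_{t,1},x_{t,2},\dots\}\subseteq\mathcal B_d$ of size at most $N$ and pulls $x_t\in\mathcal X_t$. The reward $y_t\in[-1,1]$ has conditional mean $\mu(x_t^\top\theta^*)$, where $\theta^*\in\mathcal B_d$. By Hoeffding's lemma, the noise $\eta_t=y_t-\mu(x_t^\top\theta^*)$ is conditionally $1$-sub-Gaussian. The regret is

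$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}\mu(x^\top\theta^*)-\mu(x_t^\top\theta^*)\Big).$$

**Assumption 1.** *The link $\mu$ is continuously differentiable on $[-1,1]$, and $\kappa\le\mu'\le1$.*

This is the assumption of [13] with norm bound $S=1$ and Lipschitz constant $L=1$, so our $1/\kappa$ stands for their $L/\kappa$.

**Minimax Regret.** Arm sets are *i.i.d.* if they are independent draws from one distribution. They are *adaptive* if they may depend on $\theta^*$ and on the past. In the two cases, let $\mathfrak R^{\rm iid}$ and $\mathfrak R^{\rm ad}$ denote

$$\sup_{\mu}\ \inf_{\text{algorithm}}\ \sup_{\theta^*,\ \text{arm sets, rewards}}\ \mathbb E\,\mathrm{Regret}_T ,$$

where $\mu$ ranges over the links satisfying Assumption 1. Clearly $\mathfrak R^{\rm iid}\le\mathfrak R^{\rm ad}$. Define

$$\Psi=\min\big\{\sqrt N,\ N^{1/4}/\sqrt\kappa,\ \sqrt d/\kappa\big\}.$$

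**Known Upper Bounds.** GLOC with failure probability $1/T$ [13, Theorems 1–3] gives

$$\mathfrak R^{\rm ad}=O\big(\kappa^{-1}d\sqrt T\log(T/\kappa)\big).\tag{1}$$

SquareCB [10, Theorem 1] takes an online predictor with square-loss regret $H$ against a class containing the mean reward function. Its regret is $O(\sqrt{NT(H+\log(1/\delta))})$ with probability $1-\delta$. Exponential weights over a $1/T$-net of $\mathcal B_d$ has $H=O(d\log T)$, so

$$\mathfrak R^{\rm ad}=O\big(\sqrt{NdT\log T}\big).\tag{2}$$

## 3 A Lower Bound from Rippled Links

We state the lower bound and then describe the instance behind it. Proofs are deferred to the supplementary material. Throughout this section, $\ell=\lceil\log_2(dN)\rceil$.

**Theorem 1.** *Let $d$ exceed an absolute constant, and let $2\le N\le\exp(d^{1/50})$, $\kappa\le1/2$ and $T\ge(d/\kappa)^2$. There are a link satisfying Assumption 1 and a distribution over arm sets of size $N$ with the following property. When the arm sets are i.i.d. from this distribution and the rewards are signs, every algorithm has, for some $\theta^*\in\mathcal B_d$,*

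$$\mathbb E\,\mathrm{Regret}_T\ \ge\ 2^{-16}\,e^{-4\sqrt{\log d\,\log\ell}}\ \Psi\sqrt{dT}.$$

The algorithm may know the link and the distribution, and it may use unlimited time and memory.

**Parameters.** Let $p=\lceil e^{\sqrt{\log d\log\ell}}\rceil$. For large $d$ we have $8\le\ell\le d^{1/49}$, and hence $\ell^7\le p\le2d^{1/7}$ and $3p^6\le d$. Fix an even integer $r\ge6$ with $3p^r\le d$, and set

$$D=p^r,\qquad n=D/p,\qquad m=\lfloor d/(3D)\rfloor,\qquad\tau=2\sqrt{p\ell},\qquad\rho=(p/\tau)^r .$$

Fix $b_1,\dots,b_N\in\{-1,1\}^p$ with $|\langle b_i,b_j\rangle|\le\tau$ for all $i\ne j$. Such vectors exist because, by Hoeffding's inequality, random ones fail with probability at most $N^2e^{-2\ell}<1$.

**Arms.** We use one constant coordinate and $m$ *blocks*. Each block has a *head* of dimension $D$ and $n$ *pads* of dimension $p$. This takes $1+2mD\le d$ coordinates.

At each time a *context* $(u,c)\in[m]\times[n]$ is drawn uniformly. Arm $i\in[N]$ is then the unit vector that equals

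- $1/\sqrt3$ on the constant coordinate,
- $b_i^{\otimes r}/\sqrt{3D}$ on the head of block $u$,
- $b_i/\sqrt{3p}$ on pad $c$ of block $u$,

and is zero elsewhere. The learner cannot choose the context, so it gets few samples from any one pad.

**The Prior.** Each pad stores the identity of a good arm in the fractional parts of its coordinates. The next lemma shows that a few samples do not reveal those fractional parts.

**Lemma 1.** *For every $\phi\in\mathbb R$ there is a distribution $\nu_\phi$ on $(\phi+\mathbb Z)\cap[-\ell,\ell]$ such that the following holds. Let $K\ge1$ and $K(\epsilon\ell)^2\le1/4$. Draw $v\sim\nu_\phi$, and then draw $K$ independent signs with mean $\epsilon v$. The laws of these $K$ signs under any two values of $\phi$ are within total variation distance $2\cdot4^{-\ell}$.*

Independently for each block $u$, draw a *special* index $J_u\in[N]$ uniformly. Given $J_u$, draw $v_{u,1},\dots,v_{u,n}\in\mathbb R^p$ with independent coordinates. Coordinate $a$ has law $\nu_\phi$ with $\phi=b_{J_u,a}/(4\tau)$, so that

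$$v_{u,c}\in b_{J_u}/(4\tau)+\mathbb Z^p.\tag{3}$$

Take numbers $A,B,s>0$ and $y_0,z_0\in[0,1/8]$, and define

$$Y=sp\ell,\qquad\Delta=\frac{Bs\rho}{4r}.$$

The parameter $\theta^*$ equals $\sqrt3\,z_0$ on the constant coordinate, $\sqrt{3/D}\,\Delta\,b_{J_u}^{\otimes r}$ on the head of block $u$, and $\sqrt{3p}\,As\,v_{u,c}$ on pad $c$ of that block. If $x$ is arm $i$ in context $(u,c)$, then

$$x^\top\theta^*=z_0+Asw+\Delta\Big(\frac{\langle b_i,b_{J_u}\rangle}{p}\Big)^r,\qquad w:=\langle b_i,v_{u,c}\rangle\in[-p\ell,p\ell].\tag{4}$$

**The Ripple.** Let $h=h_r$ be the $1$-periodic function with $h(0)=0$ and

$$h'(w)=(4w)^{r-1}\ \text{ on }[-\tfrac14,\tfrac14],\qquad h'(w)=2-4w\ \text{ on }[\tfrac14,\tfrac34].$$

Since $r$ is even, both pieces integrate to zero and their endpoint values agree. So $h$ is continuously differentiable, $|h'|\le1$, and $h(w)=(4w)^r/(4r)$ on $[-\frac14,\frac14]$.

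Suppose $i\ne J_u$. By (3), $w$ differs by an integer from $\langle b_i,b_{J_u}\rangle/(4\tau)\in[-\frac14,\frac14]$. The last term of (4) therefore equals $Bs\,h(w)$, which gives the key identity

$$x^\top\theta^*=z_0+Asw+Bs\,h(w)\qquad\text{for every }i\ne J_u.\tag{5}$$

A link that inverts the right-hand side makes the mean of every ordinary arm depend on the pad alone.

**Lemma 2.** *Let $T\ge d^2$. Suppose that, for all $|w|\le p\ell$,*

$$\mu\big(z_0+Asw+Bs\,h(w)\big)=y_0+sw,\tag{6}$$

$$y_0+Y+\Delta/4\ \le\ \mu(z_0+Asw+\Delta)\ \le\ y_0-Y+2\Delta.\tag{7}$$

*Suppose also that*

$$Y\le\tfrac18\sqrt{mn/T},\qquad\Delta\le\tfrac1{32}\sqrt{Nm/T},\qquad m(\Delta^2+nA^2Y^2)\le\tfrac1{16}.\tag{8}$$

*Then $\theta^*\in\mathcal B_d$, and with sign rewards every algorithm has expected regret at least $T\Delta/32$ under the prior.*

To obtain Theorem 1 we take $A$ and $B$ of order $1/\kappa$. Up to powers of $p$, the first condition in (8) allows $\Delta\approx\kappa^{-1}\sqrt{D}\sqrt{d/T}$, and the second allows $\Delta\approx\sqrt{N/D}\sqrt{d/T}$. The three terms of $\Psi$ come from $D\approx1$, $D\approx\kappa\sqrt N$ and $D\approx d$.

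The link in Theorem 1 depends on $d$ and $T$. By placing ripples of all scales on disjoint intervals, we also get one link that is hard in every large dimension.

**Theorem 2.** *There is a single link satisfying Assumption 1 with $\kappa=1/2$ such that the following holds as $d\to\infty$. For every $T\in[d^2,\exp(d^{1/3})]$, there are i.i.d. arm sets of size $d^2$ on which every algorithm has worst-case expected regret at least $d^{1-o(1)}\sqrt T/\log T$.*

**Discussion.** Du et al. [7] and Lattimore et al. [15] use nearly orthogonal arms to turn a misspecification error into a gap about $\sqrt d$ times larger. There an adversary picks the error separately for each arm. Here the model is exactly correct, and the errors must all come from one known function of one variable. Identity (5) accomplishes this.

The other ingredients also have precedents. Tensor powers are a standard way to shrink inner products [1]. Matching moments is the usual route to lower bounds for nonsmooth functionals [16]. Lemma 1 rests on a property of B-splines due to Schoenberg [19], and it resembles the smoothing of lattice cosets [18]. Placing ordinary arms where the link is flat is familiar from logistic bandits [6, 14].

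Our theorems do not conflict with the $\sqrt{dT}$ bounds of [4, 14, 17], which rely on a bounded second derivative. The slope of our links oscillates on intervals that shrink as $T$ grows.

## 4 An Upper Bound from Repaired Online Learners

Bounds (1) and (2) match the last and first terms of $\Psi$. We now give an algorithm for the middle term.

The online Newton step of [11, 13] keeps its iterate within squared distance $\tilde O(d/\kappa^2)$ of $\theta^*$, measured in the norm of the design matrix $V$. Suppose someone points out an arm $x$ on which the iterate errs by more than $\alpha\|x\|_{V^{-1}}$. A *repair* along that arm lowers the squared distance by $\alpha^2$, so only $\tilde O(d/(\kappa\alpha)^2)$ repairs are ever needed. We run one online learner for each possible list of repairs and combine them with EXP4 [3].

Set

$$\Lambda=\log(2NT+1),\quad\beta=\frac{20d\Lambda}{\kappa^2},\quad\alpha=\frac{(N\Lambda)^{1/4}}{\sqrt\kappa},\quad M=\Big\lfloor\frac\beta{\alpha^2}\Big\rfloor,\quad\gamma=\sqrt{\frac{2\beta\Lambda}{\alpha^2NT}}.$$

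Let $\mathcal E$ be the set of lists of at most $M$ triples from $[T]\times[N]\times\{-1,1\}$. Let $\Pi_V$ be the projection onto $\mathcal B_d$ in the norm $\|\cdot\|_V$.

**Algorithm 1 (Repaired ONS).** Start with $V_0=I$, and with $\theta^e=0$ and weight $W^e=1$ for each $e\in\mathcal E$. For $t=1,\dots,T$:

1. For each arm $i$, compute $w_{t,i}=\|x_{t,i}\|_{V_{t-1}^{-1}}$ and the bonus $\xi_{t,i}=\min\{2,2\alpha w_{t,i}\}$.
2. For each $e$, go in order through the triples $(t,i,\sigma)$ of $e$ that name a nonzero arm of $\mathcal X_t$, and set
$$\theta^e\leftarrow\Pi_{V_{t-1}}\big(\theta^e-\sigma\alpha V_{t-1}^{-1}x_{t,i}/w_{t,i}\big).$$
3. Let $e$ recommend $i_t(e)=\arg\max_i\,(x_{t,i}^\top\theta^e+\alpha w_{t,i})$, breaking ties by index.
4. Let $P_t(i)$ be the fraction of the total weight that recommends $i$. Draw $I_t\sim P_t$, pull $x_t=x_{t,I_t}$, and observe $y_t$.
5. Put $\lambda_t=(3-y_t-\xi_{t,I_t})/4$ and $\hat\lambda_t(e)=\lambda_t\mathbf 1\{i_t(e)=I_t\}/P_t(I_t)$. Multiply each $W^e$ by $\exp(-\gamma\hat\lambda_t(e))$.
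6. Put $V_t=V_{t-1}+x_tx_t^\top$, and for each $e$ set
$$\theta^e\leftarrow\Pi_{V_t}\big(\theta^e-\kappa^{-1}(\mu(x_t^\top\theta^e)-y_t)V_t^{-1}x_t\big).$$

**Theorem 3.** *Under Assumption 1 and with adaptive arm sets, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Regret}_T\le32\,\Lambda^{3/4}N^{1/4}\sqrt{dT/\kappa}.$$

Together with Theorem 1, this determines the minimax regret.

**Corollary 1.** *Let $d\to\infty$ with $\kappa\le1/2$, $T\ge(d/\kappa)^2$ and $\log T=d^{o(1)}$. Then, uniformly over $N\ge2$,*

$$d^{-o(1)}\,\Psi\sqrt{dT}\ \le\ \mathfrak R^{\rm iid}\ \le\ \mathfrak R^{\rm ad}\ \le\ O(\log T)\,\Psi\sqrt{dT}.$$

**Discussion.** Lists of repairs are due to Jin [12], as is the device of charging the bonus to the arm actually pulled. Jin adds repairs to a shared ridge estimate, which uses the linear link. We interleave them with Newton steps, so that one potential controls both kinds of update for any link. Balancing the bonus against the number of lists then gives $1/\sqrt\kappa$ in place of $1/\kappa$.

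At $N=d^2$, the linear link has minimax regret about $\sqrt{dT}$ for arm sets fixed in advance and about $d^{3/4}\sqrt T$ for adaptive ones [5, 12]. Letting the slope vary by a factor of two raises both to $d^{1-o(1)}\sqrt T$.

## 5 Future Work

We have found the minimax regret of GLBs under Assumption 1 as a function of $d$, $T$, $N$ and $\kappa$. Several questions remain. First, our lower bound loses a factor $d^{o(1)}$, which might be reduced to logarithms, and it does not cover $T<(d/\kappa)^2$. Second, our hard links are built for the purpose. We do not know whether a link with one kink, such as the leaky ReLU, has the same rate. Finally, Algorithm 1 takes exponential time, and it is open whether the middle rate can be attained with online computation as cheap as that of GLOC.

# Supplementary Material

## A Proof of Lemma 1

Let $f$ be the density of a sum of $2\ell$ independent uniform variables on $[-\frac12,\frac12]$. It is continuous and supported in $[-\ell,\ell]$. Its Fourier transform is $\hat f(\omega)=(\sin(\pi\omega)/(\pi\omega))^{2\ell}$. Let $\nu_\phi$ put mass $f(v)$ on each $v\in\phi+\mathbb Z$, and define

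$$F_k(\phi)=\sum_{v\in\phi+\mathbb Z}v^kf(v).$$

The function $F_k$ is continuous and $1$-periodic. Its $j$-th Fourier coefficient is $\int v^kf(v)e^{-2\pi\mathrm i jv}\,dv$, which is a multiple of $\hat f^{(k)}(j)$. This vanishes when $j\ne0$ and $k<2\ell$. Hence $F_0\equiv1$, so $\nu_\phi$ is a probability distribution, and its moments of order below $2\ell$ do not depend on $\phi$.

With respect to the uniform measure on $\{-1,1\}^K$, the $K$ signs have density

$$\mathbb E\prod_{t=1}^K(1+\epsilon v\sigma_t)=\sum_{S\subseteq[K]}\epsilon^{|S|}F_{|S|}(\phi)\prod_{t\in S}\sigma_t .$$

By Parseval's identity and $|F_k|\le\ell^k$, the squared $L^2$ distance between two such densities is at most

$$\sum_{k\ge2\ell}K^k\cdot4(\epsilon\ell)^{2k}\le4\sum_{k\ge2\ell}4^{-k}=\tfrac{16}3\,16^{-\ell}.$$

The total variation distance is at most half the $L^2$ distance, which proves the claim. ∎

## B Proof of Lemma 2

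We compare the instance with one in which the special arm behaves like the others. There the rewards can be simulated from the signs of Lemma 1, so the learner cannot favor the special arm. The change of measure of Auer et al. [3] carries this conclusion back to the true instance.

**The instance.** Each pad of $\theta^*$ has squared norm at most $3pA^2s^2\cdot p\ell^2=3A^2Y^2$. By (8),

$$\|\theta^*\|^2\le3z_0^2+3m(\Delta^2+nA^2Y^2)<1.$$

Condition (8) also gives $Y\le1/8$ and $\Delta\le1/4$. By (5) and (6), an arm $i\ne J_u$ in context $(u,c)$ has mean

$$y_0+s\langle b_i,v_{u,c}\rangle\in[y_0-Y,\,y_0+Y].\tag{9}$$

By (4) and (7), the mean of arm $J_u$ lies in $[0,5/8]$. It exceeds every point of the interval in (9) by at least $\Delta/4$ and by at most $2\Delta$. In particular, sign rewards with these means exist.

**The contexts.** Each of the $mn\le d$ contexts appears $T/(mn)\ge d$ times in expectation. By the Chernoff bound, with probability at least $1-de^{-d/3}\ge1/2$, none appears more than $K=\lfloor2T/(mn)\rfloor$ times. The contexts are independent of $\theta^*$. We condition on any sequence of contexts with this property.

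Fix a block $u$ that is used at $T_u\ge1$ time steps, and note that $T_u\le2T/m$. Let $T_{u,j}$ count those steps at which arm $j$ is pulled. We compare two laws of the sequence of pulls and rewards:

- $\mathbb P_j$ is the true law given $J_u=j$.
- $\mathbb Q_j$ is the same, except that in block $u$ the mean of arm $j$ is also given by (9).

**The laws $\mathbb Q_j$ are close to one another.** For each pad $c$ and coordinate $a$ of block $u$, prepare a table of $K$ conditionally independent signs with mean $2sp\,v_{u,c,a}$. When arm $i$ is pulled in context $(u,c)$, toss a fair coin.

- On heads, return a fresh sign with mean $2y_0$.
- On tails, pick $a\in[p]$ uniformly and return $b_{i,a}$ times the next unused entry of table $(c,a)$.

No table runs out. Given $\theta^*$ and the past, the returned sign has mean (9). So this procedure generates $\mathbb Q_j$, and it depends on $j$ only through the tables.

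Given $J_u=j$, the $D$ tables are independent. Lemma 1 applies to each with $\epsilon=2sp$, because $K(\epsilon\ell)^2=4KY^2\le1/8$. Therefore

$$\mathrm{TV}(\mathbb Q_j,\mathbb Q_1)\le2D\,4^{-\ell}\le\frac1{dN^2}\le\frac1{4N}.$$

Let $q_j=\mathbb E_{\mathbb Q_j}T_{u,j}/T_u$. Since $\sum_jT_{u,j}=T_u$, it follows that

$$\bar q:=\frac1N\sum_{j=1}^Nq_j\le\frac1N+\frac1{4N}=\frac5{4N}.\tag{10}$$

**Change of measure.** The Kullback–Leibler divergence from a sign with mean $y$ to a sign with mean $y'$ is at most $(y-y')^2/(1-y'^2)$. For the two means of arm $j$ this is at most $4\Delta^2/(1-25/64)\le8\Delta^2$. We apply the chain rule given $\theta^*$ and then average over $\theta^*$ by convexity. This yields

$$\mathrm{KL}(\mathbb Q_j\,\|\,\mathbb P_j)\le8\Delta^2T_uq_j.$$

By Pinsker's inequality, $\mathbb E_{\mathbb P_j}T_{u,j}/T_u\le q_j+\sqrt{4\Delta^2T_uq_j}$. From (8) and (10),

$$4\Delta^2T_u\bar q\le4\cdot\frac{Nm}{1024\,T}\cdot\frac{2T}m\cdot\frac5{4N}\le\frac1{64}.$$

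Jensen's inequality and $N\ge2$ now give

$$\frac1N\sum_{j=1}^N\frac{\mathbb E_{\mathbb P_j}T_{u,j}}{T_u}\le\frac58+\frac18=\frac34 .$$

Every pull of an ordinary arm costs at least $\Delta/4$, so block $u$ contributes expected regret at least $T_u\Delta/16$. Summing over blocks gives $T\Delta/16$. The conditioning event has probability at least $1/2$ and regret is nonnegative, which completes the proof. ∎

## C Proof of Theorem 1

**Estimates on the parameters.** Since $p^r\le d$, we have $r\le\log d/\log p\le\sqrt{\log d/\log\ell}$. Hence $\ell^r\le p$ and $r\le\ell$. Now use $\rho=\sqrt D/(4\ell)^{r/2}$, $\ell\ge8$ and $p\ge\ell^7$. For every allowed $r$ we get

$$\sqrt D/p\le\rho\le\sqrt D,\qquad16r\ell\le\sqrt p,\qquad m\ge\frac d{6D},\qquad\frac d{6p}\le mn\le d.\tag{11}$$

Let $D_*=\min\{d,\max\{1,\kappa\sqrt N\}\}$. Checking the three cases shows that

$$\Psi=\min\big\{\sqrt{D_*}/\kappa,\ \sqrt{N/D_*}\big\}.$$

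Choose $r$ to be the largest even integer with $3p^r\le\max\{D_*,3p^6\}$. Then $r\ge6$, $3D\le d$, and

$$D_*/(3p^2)\le D\le p^6D_*.\tag{12}$$

Take $y_0=z_0=0$, $A=(\kappa^{-1}+1)/2$ and $B=(\kappa^{-1}-1)/2$. Thus $A\le1/\kappa$ and $1/(4\kappa)\le B\le1/(2\kappa)$. The ratio $\Delta/Y=B\rho/(4rp\ell)$ does not depend on $s$. By (11) and $D\ge p^6$,

$$\frac8\kappa\le\frac{\sqrt D}{\kappa p^{5/2}}\le\frac\Delta Y\le\frac{\sqrt n}\kappa.\tag{13}$$

Let $s$ be the largest number for which the first two inequalities of (8) hold. The third then holds as well, since

$$m(\Delta^2+nA^2Y^2)\le\frac{2mnY^2}{\kappa^2}\le\frac{(mn)^2}{32\kappa^2T}\le\frac1{32}.$$

**The link.** Define $G(y)=Ay+Bs\,h(y/s)$ for $y\le Y$. On $[Y,2Y]$ let $G'$ move linearly from $G'(Y)$ to $1$, and let $G'=1$ beyond $2Y$. Then $G(0)=0$, and $G'$ is continuous with values in $[A-B,A+B]=[1,1/\kappa]$. So $\mu=G^{-1}$ satisfies Assumption 1 and (6).

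To verify (7), let $z=Asw+\Delta$ with $|w|\le p\ell$. By (13),

$$|Asw|\le Y/\kappa\le\Delta/8,\qquad G(2Y)\le2Y/\kappa\le\Delta/4.$$

Hence $z\ge G(2Y)$, and

$$2Y+\tfrac58\Delta\ \le\ 2Y+z-G(2Y)\ =\ \mu(z)\ \le\ z\ \le\ \tfrac98\Delta\ \le\ 2\Delta-Y.$$

**The size of the gap.** One of the first two inequalities of (8) is an equality. If it is the first, then (11)–(13) give

$$\Delta\ge\frac{\sqrt D}{\kappa p^{5/2}}\cdot\frac18\sqrt{\frac d{6pT}}\ge\frac1{35p^4}\cdot\frac{\sqrt{D_*}}\kappa\sqrt{\frac dT}.$$

If it is the second, then

$$\Delta\ge\frac1{32}\sqrt{\frac{Nd}{6DT}}\ge\frac1{80p^3}\sqrt{\frac N{D_*}}\sqrt{\frac dT}.$$

In both cases Lemma 2 gives expected regret at least $\Psi\sqrt{dT}/(2560p^4)$ under the prior, and hence for some $\theta^*$ in its support. The theorem follows from $p\le2e^{\sqrt{\log d\log\ell}}$. ∎

## D Proof of Theorem 2

**The link.** Consider all pairs of integers $(q,r)$ with $q\ge q_0$, $r$ even and $6\le r\le q$. For a large enough constant $q_0$, we can choose disjoint closed intervals $I_{q,r}\subseteq[0,1/16]$ of half-length $2^{-q}$. Call their centers $y_{q,r}$, and define

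$$G(y)=\frac32y+\sum_{q,r}\frac{4^{-q}}{2q}\,h_r\big(4^q(y-y_{q,r})\big)\,\mathbf 1\{y\in I_{q,r}\}.$$

Each summand is continuously differentiable, because $h_r$ and $h_r'$ vanish at the integers. The summands have disjoint supports and derivatives bounded by $1/(2q)$, so the series of derivatives converges uniformly. Thus $G'$ is continuous with values in $[1,2]$. The link $\mu=G^{-1}$ satisfies Assumption 1 with $\kappa=1/2$.

**Choosing a ripple.** Let $N=d^2$, so that $\ell=O(\log d)$ and $p=d^{o(1)}$. Let $r$ be the largest even integer with $3p^r\le d$. By (11), $\rho=d^{1/2-o(1)}$ and $mn=d^{1-o(1)}$.

Let $q$ be the smallest integer with $4^{-q}p\ell\le\frac18\sqrt{mn/T}$. For large $d$ we have $p\ell\sqrt d\le4^q\le T$. This implies

$$2^q\ge p\ell,\qquad\max\{q_0,r\}\le\tfrac14\log_2d\le q\le\log T.$$

Take $s=4^{-q}$, $A=3/2$, $B=1/(2q)$, $y_0=y_{q,r}$ and $z_0=3y_0/2$.

**Checking Lemma 2.** Condition (6) holds because $y_0+sw\in I_{q,r}$ whenever $|w|\le p\ell$. Next, $\log T\le d^{1/3}$ gives

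$$\frac\Delta Y=\frac\rho{8qrp\ell}\ge\frac{d^{1/2-o(1)}}{\log T}\ge8.$$

Since $\mu(z_0)=y_0$ and $\mu'\in[\frac12,1]$,

$$\tfrac12\big(\Delta-\tfrac32Y\big)\le\mu(z_0+Asw+\Delta)-y_0\le\Delta+\tfrac32Y.$$

Together with $\Delta\ge8Y$, this proves (7).

The first inequality of (8) holds by the choice of $q$. For the other two, use $\Delta\le\sqrt n\,Y$ and $n\le d/4$ to get

$$\Delta\le\frac n8\sqrt{\frac mT}\le\frac1{32}\sqrt{\frac{Nm}T},\qquad m(\Delta^2+nA^2Y^2)\le4mnY^2\le\frac{(mn)^2}{16T}\le\frac1{16}.$$

Finally, the minimality of $q$ gives $Y>\frac1{32}\sqrt{mn/T}$. By Lemma 2, the regret is at least $T\Delta/32\ge d^{1-o(1)}\sqrt T/\log T$. ∎

## E Proof of Theorem 3

We first construct a list whose learner is accurate on every offered arm. We then compare the algorithm with that list.

**A reference learner.** Consider a learner that knows $\theta^*$, starts at $\theta=0$, and updates as in step 6. At step 2 of time $t$, it looks for the first arm $i$ with

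$$|x_{t,i}^\top(\theta-\theta^*)|>\alpha w_{t,i}.\tag{14}$$

If there is one, it applies the repair $(t,i,\sigma)$, where $\sigma$ is the sign of $x_{t,i}^\top(\theta-\theta^*)$. It repeats this until no arm satisfies (14) or it has made $M$ repairs in total.

Its repairs form a random list $e^*\in\mathcal E$, and on every sample path its iterates equal those of $e^*$. Its recommendation $i_t^\circ=i_t(e^*)$ is determined before $I_t$ is drawn.

We track the potential $\Phi=\|\theta-\theta^*\|_V^2$, where $V$ is the current design matrix. Initially $\Phi\le1$, and projections never increase it. A repair changes it by at most

$$-2\alpha\,|x_{t,i}^\top(\theta-\theta^*)|/w_{t,i}+\alpha^2<-\alpha^2.$$

Let $\theta_t$ be the iterate just before step 6. Put $\zeta_t=x_t^\top(\theta_t-\theta^*)$ and $g_t=\mu(x_t^\top\theta_t)-y_t$. Assumption 1 gives $|g_t|\le4$ and $g_t\zeta_t\ge\kappa\zeta_t^2-\eta_t\zeta_t$. So step 6 changes $\Phi$ by at most

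$$\zeta_t^2-\frac2\kappa g_t\zeta_t+\frac{g_t^2}{\kappa^2}\|x_t\|^2_{V_t^{-1}}\ \le\ \Big(\frac2\kappa\eta_t\zeta_t-\zeta_t^2\Big)+\frac{16}{\kappa^2}\|x_t\|_{V_t^{-1}}^2.\tag{15}$$

The identity $\det V_t/\det V_{t-1}=1+w_{t,I_t}^2=(1-\|x_t\|^2_{V_t^{-1}})^{-1}$ and the bound $w_{t,I_t}\le1$ give

$$\sum_{t=1}^T\|x_t\|^2_{V_t^{-1}}\le\log\det V_T\le d\Lambda,\qquad\sum_{t=1}^Tw_{t,I_t}^2\le2d\Lambda.\tag{16}$$

The process $\exp\sum_{k\le t}(\kappa\eta_k\zeta_k-\kappa^2\zeta_k^2/2)$ is a supermartingale. By Ville's inequality, there is an event $\mathcal G$ of probability at least $1-1/T$ on which all partial sums of the bracketed term in (15) are at most $2\kappa^{-2}\log T$. On $\mathcal G$, at any moment when $k$ repairs have been made,

$$\Phi\le1+\kappa^{-2}(2\log T+16d\Lambda)-k\alpha^2\le\beta-k\alpha^2 .$$

If $k=M$, then $\Phi<\alpha^2$, and the Cauchy–Schwarz inequality rules out (14). So on $\mathcal G$ no arm satisfies (14) at step 3. The optimistic choice in that step then gives

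$$\max_ix_{t,i}^\top\theta^*\le x_{t,i_t^\circ}^\top\theta^*+2\alpha w_{t,i^\circ_t}.$$

Write $\mu_{t,i}=\mu(x_{t,i}^\top\theta^*)$. The link is increasing and $1$-Lipschitz, and any two means differ by at most $2$. Therefore

$$\max_i\mu_{t,i}\le\mu_{t,i_t^\circ}+\xi_{t,i_t^\circ}+2\cdot\mathbf 1\{\mathcal G^c\}.\tag{17}$$

**Comparison with the reference learner.** We have $\lambda_t\in[0,1]$ and $\log|\mathcal E|\le M\Lambda\le\beta\Lambda/\alpha^2$. Under the normalized weights at time $t$, the average of $\hat\lambda_t(e)$ is $\lambda_t$, and the average of $\hat\lambda_t(e)^2$ is at most $1/P_t(I_t)$. The standard inequality for exponential weights with nonnegative losses holds on every sample path and for every list. Applied to $e^*$, it reads

$$\sum_{t=1}^T\big(\lambda_t-\hat\lambda_t(e^*)\big)\le\frac{\beta\Lambda}{\alpha^2\gamma}+\frac\gamma2\sum_{t=1}^T\frac1{P_t(I_t)}.$$

Recall that $i_t^\circ$ is determined before $I_t$, and note that $P_t(i_t^\circ)>0$. So $\hat\lambda_t(e^*)$ has conditional mean $(3-\mu_{t,i_t^\circ}-\xi_{t,i_t^\circ})/4$. Also $\mathbb E[1/P_t(I_t)]\le N$. Taking expectations and substituting $\gamma$ gives

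$$\mathbb E\sum_{t=1}^T\big(\mu_{t,i_t^\circ}+\xi_{t,i_t^\circ}-\mu_{t,I_t}-\xi_{t,I_t}\big)\le\frac4\alpha\sqrt{2NT\beta\Lambda}.$$

By (16) and the Cauchy–Schwarz inequality, $\sum_t\xi_{t,I_t}\le2\alpha\sqrt{2dT\Lambda}$. Combining these bounds with (17),

$$\mathbb E\,\mathrm{Regret}_T\le\frac{4\sqrt{40}\,\Lambda\sqrt{NdT}}{\kappa\alpha}+2\alpha\sqrt{2dT\Lambda}+2\le32\,\Lambda^{3/4}N^{1/4}\sqrt{dT/\kappa}.\qquad∎$$

## F Proof of Corollary 1

Let $N'=\min\{N,\lceil(d/\kappa)^2\rceil\}$. Replacing $N$ by $N'$ leaves $\Psi$ unchanged and cannot increase $\mathfrak R^{\rm iid}$. Since $N'\le T$ and $\log T=d^{o(1)}$, Theorem 1 applies to $N'$ with $\log\ell=o(\log d)$. This gives the lower bound.

For the upper bound, use (2) when $N\le\kappa^{-2}$. Use (1) when $N\ge(d/\kappa)^2$, noting that $1/\kappa\le T$. In the remaining range we have $N\le T$, so $\Lambda=O(\log T)$ and Theorem 3 applies. ∎
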